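# SHARP MEMORY EXPONENTS FOR PREFIX CONTROLS IN SCALAR BINARY ON-POLICY DISTILLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A prefix control reduces the variance of an on-policy distillation (OPD) gradient without changing its mean. Consider binary tokens, one scalar parameter, bounded feedback, and bounded nonzero scores. At horizon $T$, time-only controls leave worst-case variance $\Theta(T^3)$, while full-prefix controls leave none. We determine the rates between these extremes for reward-to-go. The control receives the state of the teacher–student pair, hence the exact value function, and keeps $N$ further states that it updates once per token. For $N$ polynomial in $T$, the worst-case residual variance is $T^4/(T+N^2)$ up to logarithmic factors. For students with fair tokens and periodic score magnitudes, the worst-teacher rate between $T^2$ and $T^3$ depends on arithmetic: rounding the scores to a lattice is optimal, up to logarithmic factors in variance and memory. Guaranteeing variance $T^2$ takes $T^{1-1/(2\rho)+o(1)}$ states for almost every choice of $\rho\ge2$ magnitudes, and $(1+o(1))\sqrt{2T\log T}$ states for a single magnitude. All lower bounds use a two-state teacher and also hold for full-return.

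## 1 INTRODUCTION

In on-policy distillation, a student generates a sequence and a teacher scores each token (Agarwal et al., 2024; Gu et al., 2024). The full-return and reward-to-go (RTG) updates are unbiased for the sequence reverse-KL gradient, but they are noisy on long rollouts. A prefix control subtracts from the update a multiple of each score, with a coefficient chosen before the token is drawn. What it can remove depends on what it knows about the prefix.

Anonymous (2027) proves that both updates have worst-case variance $\Theta(T^3)$ and identifies two extremes of prefix information. Coefficients that depend only on time leave the cubic rate intact. With binary tokens and nonzero scalar scores, coefficients that depend on the entire prefix remove all variance. The gap is wide: the example behind the time-only bound already has quadratic variance once the control remembers the first token. We ask how far the cubic barrier extends, and how much memory brings the variance down to the quadratic rate of token-local updates.

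The optimal coefficient depends on the running sum of past scores, which the state of the pair need not contain. A finite memory must round this sum at every position, and the rounding errors accumulate. We show that small accumulated error forces the stored estimate and the true sum to have nearly the same distribution after smoothing. An estimate with $N$ values can achieve this only if $N$ is large or the scores lie close to a lattice.

**Contributions.** All results concern binary tokens, one scalar parameter, bounded feedback, and bounded nonzero scores. Upper bounds are for RTG.

- **Worst-case memory rate.** With the state of the pair and $N\le T^{O(1)}$ further states, the residual variance is $T^4/(T+N^2)$ up to logarithmic factors. The cubic exponent therefore survives an exact critic and $\sqrt T$ states, and no larger power of $T$.
- **Characterization by lattice rounding.** For every student with fair tokens and periodic score magnitudes, one Diophantine quantity determines the worst-teacher rate between $T^2$ and $T^3$, up to logarithmic factors in variance and memory.
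- **Exact exponents.** For almost every choice of $\rho\ge2$ magnitudes, we find the variance exponent at $N=T^\nu$ for all $\nu\ne\rho/2$.
- **A sharp constant.** For the Rademacher student of Anonymous (2027) and $N=O(\sqrt{T\log T})$, the worst-teacher variance is $T^3e^{-N^2/(2T)}$ up to logarithmic factors.

Table 1: Further states needed to guarantee RTG variance at most $T^2$ against every admissible teacher.

| Student | States |
|---|---|
| Fair tokens, one score magnitude | $(1+o(1))\sqrt{2T\log T}$ |
| Fair tokens, $\rho\ge2$ generic periodic magnitudes | $T^{1-1/(2\rho)+o(1)}$ |
| Worst admissible student | $T^{1+o(1)}$ |

## 2 Background and Motivation

**Optimal baselines.** Fu et al. (2026) compare token-local and sequence updates, and Anonymous (2027) proves their tight horizon rates. Variance-minimizing baselines are studied by Greensmith et al. (2004), Keane & Gao (2022), and Li et al. (2026). Oh et al. (2026) give a local baseline for OPD. The product of a past score sum and an advantage, which is central below, appears in trajectory-wise and doubly robust control variates (Cheng et al., 2020; Huang & Jiang, 2020). Zhao et al. (2026) show that even exact action values can be far from variance-optimal when parameters are shared. These works identify the best correction without restricting its memory.

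**Counting with limited memory.** The closest lower bounds concern the coin problem; Berg et al. (2023) survey related inference tasks. Braverman et al. (2020) show that a streaming algorithm needs $\Omega(\log k)$ bits to compute the majority of $k$ fair bits with high constant probability. Braverman et al. (2021) show that detecting a bias $k^{-\gamma}$ takes polynomially many states for $\gamma>1/3$ and logarithmically many for $\gamma<1/3$. These results fix the number of bits up to a constant factor at constant accuracy.

**The remaining question.** A variance exponent depends on the exact power of $T$ in the number of states, and on relative errors that vanish polynomially. We need the error curve in this regime, including scores of unequal size. Our proof combines the replacement method of Lindeberg (1922) with a concentration bound in the manner of Esseen (1966). The arithmetic quantity that results is related to the least common denominator of Rudelson & Vershynin (2008).

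## 3 Setting

The student $\pi_\theta$ and teacher $q$ are autoregressive laws on $\{-1,1\}^T$, and $\theta$ is scalar. Tokens $X_t$ are drawn from $\pi_{\theta_0}$ and generate the filtration $\mathcal F_t$. Write

$$r_t=\log\frac{\pi_{\theta_0}(X_t\mid X_{<t})}{q(X_t\mid X_{<t})},\qquad s_t=\partial_\theta\log\pi_\theta(X_t\mid X_{<t})\big|_{\theta_0},\qquad M_t=\sum_{u\le t}s_u,$$

$$g_{\rm rtg}=\sum_{u=1}^T r_uM_u,\qquad g_{\rm full}=M_T\sum_{u=1}^T r_u .$$

Scores satisfy $\mathbb E[s_t\mid\mathcal F_{t-1}]=0$. Fix $c_0\in(0,1/2)$ and $R,\sigma>0$. A pair is *admissible* if all conditional probabilities lie in $[c_0,1-c_0]$, $|r_t|\le R$, $|s_t|\le\sigma$, and $D_t=\mathbb E[s_t^2\mid\mathcal F_{t-1}]>0$. This is the bounded binary class of Anonymous (2027), under the hypotheses of its zero-variance Corollary 21.

**Definition 1** (State description)**.** A state description of a pair is a process $U_t=F_t(U_{t-1},X_t)$ with $U_0$ fixed, such that $(t,U_{t-1})$ determines both next-token laws and the score of each next token.

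**Definition 2** ($N$-state control)**.** An $N$-state control has a fixed initial state $Z_0$ and arbitrary rules

$$Z_t=f_t(Z_{t-1},U_{t-1},X_t)\in\{1,\dots,N\},\qquad b_t=b_t(Z_{t-1},U_{t-1}).$$

The controlled update is $g^b=g_{\rm rtg}-\sum_t b_ts_t$.

The rules may be tailored to the pair. Every value baseline is allowed already at $N=1$. Randomized rules give no advantage: each fixed seed has the same mean, so the variance is an average over seeds. Define

$$W(T,N)=\sup_{\text{admissible pairs, state descriptions}}\ \ \inf_{N\text{-state controls}}\operatorname{Var}(g^b).$$

This quantity is nonincreasing in $N$.

**Proposition 3** (Optimal coefficient and tracking cost)**.** *For every admissible pair there are functions $\kappa_t,\lambda_t$ of $U_{t-1}$ such that, with $b_t^\star=\kappa_tM_{t-1}+\lambda_t$,*

$$\operatorname{Var}(g^b)=\sum_t\mathbb E\big[D_t(b_t-b_t^\star)^2\big].\tag{1}$$

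*If $\widehat M_t$ is a function of $(t,Z_t)$ and $\widehat M_0=0$, then the control $b_t=\kappa_t\widehat M_{t-1}+\lambda_t$ satisfies*

$$\operatorname{Var}(g^b)\le R^2T^2\,\mathbb E\max_{t\le T}(M_t-\widehat M_t)^2.\tag{2}$$

Identity (1) is the binary case of the projection identity of Anonymous (2027, Theorem 6).

For lower bounds, set $\alpha=\frac12\min\{\sigma,1\}$, $\delta=\frac14\min\{R,\log\frac{1-c_0}{c_0}\}$, and $a=\log\cosh\delta$. Take $w\in(0,1]^\rho$ with $w_1=1$ and extend it periodically. The *periodic student* with magnitudes $w$ is

$$\pi_\theta(x\mid X_{<t})=\frac{e^{\alpha w_t\theta x}}{2\cosh(\alpha w_t\theta)},\qquad\theta_0=0.$$

Its tokens are independent fair signs, and $M_t=\alpha S_t$ with $S_t=\sum_{u\le t}w_uX_u$. Let $W_w(T,N)$ be the supremum defining $W$ with this student fixed. The case $\rho=1$, written $W_1$, is the Rademacher student.

**Proposition 4** (Two-state teacher)**.** *Fix a periodic student, $k\le T-2$, and $m=T-k-1$. Let the teacher be uniform through position $k+1$. Afterwards, let it use $e^{\delta x}/(2\cosh\delta)$ if $X_{k+1}=1$ and remain uniform otherwise. The pair is admissible and has the state description $U_t=\mathbf 1\{t>k,\ X_{k+1}=1\}$. Every control satisfies*

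$$\operatorname{Var}(g^b)\ge\frac{\alpha^2a^2m^2}{4}\,\mathbb E\big(S_k-\mathbb E[S_k\mid Z_k]\big)^2.\tag{3}$$

*The same bound holds with $g_{\rm full}$ in place of $g_{\rm rtg}$.*

Taking $\rho=N=1$ and $k=\lfloor T/2\rfloor$ shows that every baseline depending only on time and this state leaves variance $\Omega(T^3)$.

Below, $B\ge1$ is fixed and logarithms are natural. Positive constants $c,C$ depend on $c_0,R,\sigma,B$, and on $w$ when it is fixed. The horizon is large in terms of these parameters.

## 4 Sharp Memory Rates

**Theorem 5** (Worst-case memory rate)**.** *Over admissible scalar binary pairs, for $1\le N\le T^B$,*

$$\frac{c}{\log^4T}\cdot\frac{T^4}{T+N^2}\le W(T,N)\le C\log T\cdot\frac{T^4}{T+N^2}.$$

At $N=T^\nu$, the variance exponent is $3$ for $\nu\le1/2$ and $4-2\nu$ afterwards. Thus about $\frac12\log_2T$ bits leave the cubic exponent unchanged, and about $\log_2T$ bits are necessary and sufficient for quadratic variance. The full prefix has $T$ bits.

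## 5 Memory and Score Arithmetic

Particular students can need much less memory than the worst case. The saving depends on how well one lattice approximates all their score magnitudes.

### 5.1 When lattice rounding is optimal

Let $\|x\|_{\mathbb Z}$ be the distance from $x$ to the nearest integer, and define

$$h(z)=\sum_{i=1}^\rho\|zw_i\|_{\mathbb Z}^2,\qquad \varepsilon_w(Q)=\min_{0<z\le Q}\frac{h(z)}{z^2}=\min_{\Delta\ge1/Q}\sum_{i=1}^\rho\operatorname{dist}(w_i,\Delta\mathbb Z)^2.$$

This is the least squared error of rounding $w$ to a lattice with spacing at least $1/Q$. It is nonincreasing in $Q$ and equals $\sum_iw_i^2\ge1$ for $Q\le1/2$.

**Theorem 6** (Lattice characterization)**.** *For every fixed periodic student and $1\le N\le T^B$,*

$$\frac{cT^3}{\log^2T}\,\varepsilon_w\!\Big(\frac{CN}{\sqrt T}\Big)-CT^2\ \le\ W_w(T,N)\ \le\ CT^3\,\varepsilon_w\!\Big(\frac{N}{C\sqrt{T\log T}}\Big)+T^{-B}.$$

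*The upper bound is attained by rounding the magnitudes to one lattice and keeping their signed sum modulo $N$.*

The lower bound covers all time-varying update rules, including nonuniform and hierarchical counters. Up to logarithmic factors and an additive $O(T^2)$, none improves on a modular counter against the worst teacher.

For $\rho\ge2$, call $w$ *generic* if for every $\tau>0$ there is $c_\tau>0$ with

$$\max_{2\le i\le\rho}\|pw_i\|_{\mathbb Z}\ge c_\tau\,p^{-1/(\rho-1)-\tau}\qquad\text{for all integers }p\ge1.\tag{4}$$

The set where the maximum is below $p^{-1/(\rho-1)-\tau}$ has measure $O(p^{-1-\tau(\rho-1)})$. By Borel–Cantelli, almost every $(w_2,\dots,w_\rho)$ is generic. An explicit example is $w=(1,1/\sqrt2)$.

**Corollary 7** (Generic exponents)**.** *Fix $\rho\ge2$, a generic $w$, and $\nu\ge0$, and let $N=\lfloor T^\nu\rfloor$. Then*

$$W_w(T,N)=\begin{cases}T^{3+o(1)},&\nu\le1/2,\\[2pt] T^{\,3-\frac{\rho}{\rho-1}(2\nu-1)+o(1)},&1/2<\nu<\rho/2,\\[2pt] O\big(\exp(-T^{\Omega(1)})\big),&\nu>\rho/2.\end{cases}$$

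*The least $N$ with $W_w(T,N)\le T^2$ is $T^{1-1/(2\rho)+o(1)}$.*

For $w=(1,1/\sqrt2)$, the exponent stays at $3$ until $N=\sqrt T$ and reaches $2$ at $N=T^{3/4}$. It approaches $1$ as $\nu\uparrow1$, and the variance becomes superpolynomially small for $\nu>1$.

### 5.2 A single score magnitude

For the Rademacher student, the transition occurs within a factor $\sqrt{\log T}$ of $\sqrt T$. A finer argument resolves this window.

**Theorem 8** (Sharp threshold)**.** *For the Rademacher student and $1\le N\le B\sqrt{T\log T}$,*

$$\frac{c}{\log^7T}\,T^3e^{-N^2/(2T)}\le W_1(T,N)\le C\log T\cdot T^3e^{-N^2/(2T)}.$$

*The least $N$ with $W_1(T,N)\le T^2$ is therefore $(1+o(1))\sqrt{2T\log T}$.*

## 6 Conclusion

In the scalar binary class, an exact critic and $\sqrt T$ further states still leave a cubic worst-case exponent. Quadratic RTG variance takes $T^{1+o(1)}$ states in the worst case, and score arithmetic determines the saving for periodic students.

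The upper bounds use exact conditional expectations and do not address learning them. The lower bounds restrict what a prefix coefficient remembers, so they do not cover corrections that use later tokens of a stored rollout. Their teacher agrees with the student on the early positions. The logarithmic factors, and the endpoint $\nu=\rho/2$ of Corollary 7, remain undetermined.

## REFERENCES

R. Agarwal et al. On-policy distillation of language models: Learning from self-generated mistakes. *ICLR*, 2024.

Anonymous. Sharp horizon scaling of gradient variance in on-policy distillation. Under review at ICLR, 2027.

T. Berg, O. Ordentlich, and O. Shayevitz. Statistical inference with limited memory: A survey. arXiv:2312.15225, 2023.

M. Braverman, S. Garg, and D. Woodruff. The coin problem with applications to data streams. *FOCS*, 2020.

M. Braverman, S. Garg, and O. Zamir. Tight space complexity of the coin problem. *FOCS*, 2021.

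C.-A. Cheng, X. Yan, and B. Boots. Trajectory-wise control variates for variance reduction in policy gradient methods. *CoRL*, PMLR 100, 2020.

C.-G. Esseen. On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 5, 1966.

Y. Fu et al. Revisiting on-policy distillation: Empirical failure modes and simple fixes. arXiv:2603.25562, 2026.

E. Greensmith, P. Bartlett, and J. Baxter. Variance reduction techniques for gradient estimates in reinforcement learning. *JMLR*, 5, 2004.

Y. Gu, L. Dong, F. Wei, and M. Huang. MiniLLM: Knowledge distillation of large language models. *ICLR*, 2024.

J. Huang and N. Jiang. From importance sampling to doubly robust policy gradient. *ICML*, 2020.

R. Keane and H. O. Gao. Variance reduction for score functions using optimal baselines. arXiv:2212.13587, 2022.

Y. Li et al. The optimal token baseline: Variance reduction for long-horizon LLM-RL. arXiv:2602.07078, 2026.

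J. W. Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Math. Z.*, 15, 1922.

M. Oh et al. KL for a KL: On-policy distillation with control variate baseline. arXiv:2605.07865, 2026.

M. Rudelson and R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.*, 218, 2008.

W. M. Schmidt. *Diophantine Approximation*. Lecture Notes in Mathematics 785, Springer, 1980.

G. Strang and G. Fix. A Fourier analysis of the finite element variational method. In *Constructive Aspects of Functional Analysis*, 1973.

J. D. Vaaler. Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.*, 12, 1985.

Z. Zhao, S. Zhang, and K. Wang. Variance-optimal control variates for learning with black-box feedback. arXiv:2610.04766, 2026.

# A Proof Architecture

Appendix B reduces variance control to tracking the running score. Appendix C constructs the counters for all upper bounds. Appendix D proves a smoothing inequality for arbitrary finite-state trackers. Applying it to a Fejér kernel gives Theorems 5 and 6 and Corollary 7 in Appendix E. Applying it to a signed kernel gives Theorem 8 in Appendix F.

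We use two standard inequalities for a martingale $Y_t$ starting at zero. Doob's inequality gives $\mathbb E\max_{t\le T}Y_t^2\le4\mathbb EY_T^2$. If the increments are bounded by $d$, the maximal Azuma inequality gives $\Pr\{\max_{t\le T}|Y_t|\ge x\}\le2e^{-x^2/(2Td^2)}$. Throughout, $K$ is a sufficiently large constant depending on $B$.

# B Reduction to Score Tracking

*Proof of Proposition 3.* Put

$$V_t=\mathbb E\Big[\sum_{u>t}r_u\,\Big|\,\mathcal F_t\Big],\qquad J_t=\mathbb E\Big[\sum_{u>t}r_u(M_u-M_t)\,\Big|\,\mathcal F_t\Big].$$

Both are functions of $(t,U_t)$, and

$$\mathbb E[g_{\rm rtg}\mid\mathcal F_t]=\sum_{u\le t}r_uM_u+M_tV_t+J_t.$$

The increment of this martingale is $M_{t-1}A_t+\Gamma_t$, where

$$A_t=r_t+V_t-V_{t-1},\qquad\Gamma_t=s_t(r_t+V_t)+J_t-J_{t-1}.$$

Both terms are functions of $(t,U_{t-1},X_t)$. The advantage $A_t$ is conditionally centered, and hence so is $\Gamma_t$. Since $X_t$ is binary and $D_t>0$, every such centered function is a multiple of $s_t$. Write $A_t=\kappa_ts_t$ and $\Gamma_t=\lambda_ts_t$. Then $g^b-\mathbb Eg^b=\sum_t(b_t^\star-b_t)s_t$, and orthogonality of martingale increments gives (1).

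For (2), let $\ell_t=\max_{j\le t}(M_j-\widehat M_j)^2$, so $\ell_0=0$. By (1),

$$\operatorname{Var}(g^b)\le\sum_t\mathbb E[A_t^2\ell_{t-1}]=\sum_{j\ge1}\mathbb E\Big[(\ell_j-\ell_{j-1})\sum_{t>j}A_t^2\Big].$$

Finally, $\mathbb E[\sum_{t>j}A_t^2\mid\mathcal F_j]=\operatorname{Var}(\sum_{u>j}r_u\mid\mathcal F_j)\le R^2T^2$. □

*Proof of Proposition 4.* Teacher probabilities are at least $(1+e^{2\delta})^{-1}\ge c_0$. The feedback is $r_t=U_{t-1}(a-\delta X_t)$, so $|r_t|\le2\delta\le R$. Also $0<|s_t|\le\alpha\le\sigma$. The pair is therefore admissible.

We have $V_k=ma/2$ and $V_{k+1}=ma\,\mathbf 1\{X_{k+1}=1\}$. Hence $A_{k+1}=maX_{k+1}/2$ and $D_{k+1}\kappa_{k+1}^2=m^2a^2/4$. Since $U_k$ is constant, so are $\kappa_{k+1}$ and $\lambda_{k+1}$, while $b_{k+1}$ is a function of $Z_k$. Keeping only the term $t=k+1$ in (1) gives (3).

The difference $g_{\rm full}-g_{\rm rtg}$ equals $\sum_t(\sum_{u<t}r_u)s_t$. It changes $b_t^\star$ by $\sum_{u<t}r_u$, which is zero at $t=k+1$. □

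# C Upper Bounds

A counter stores an integer $y$ modulo $N$ and decodes it as a representative $\hat y$ of least absolute value. Always $|\hat y|\le|y|$, and $\hat y=y$ when $|y|<N/2$. Put $L=\sqrt{KT\log T}$.

**Theorem 5.** Cauchy–Schwarz gives $\mathbb Eg_{\rm rtg}^2\le R^2T\sum_u\mathbb EM_u^2\le R^2\sigma^2T^3$. The zero control therefore suffices when $N<4L$.

Otherwise let $\Delta=4\sigma L/N\le\sigma$. Round each $s_t$ randomly and without bias to an adjacent point of $\Delta\mathbb Z$. The rounded sum $\widetilde M_t$ is a martingale with increments at most $2\sigma$, and Doob's inequality gives $\mathbb E\max_t(M_t-\widetilde M_t)^2\le T\Delta^2$.

Store $\widetilde M_t/\Delta$ modulo $N$. Decoding is exact unless $\max_t|\widetilde M_t|\ge2\sigma L$, which has probability at most $2T^{-K/2}$. On that event the tracking error is at most $3\sigma T$. Thus

$$\mathbb E\max_t(M_t-\widehat M_t)^2\le T\Delta^2+18\sigma^2T^{2-K/2}\le CT^2\log T/N^2.$$

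Apply (2) for each seed and average.

**Theorem 6.** Let $Q=N/(2L)$ and choose $z\le Q$ attaining $\varepsilon_w(Q)$. Round each $w_i$ to a nearest point $\tilde w_i$ of $z^{-1}\mathbb Z$. Then $|\tilde w_i|\le2$, because zero is a candidate. Store $z\sum_{u\le t}\tilde w_uX_u$ modulo $N$. The same two inequalities give

$$\mathbb E\max_t(S_t-\widehat S_t)^2\le4T\varepsilon_w(Q)+18T^{2-K/8},$$

and (2) gives the bound.

**Corollary 7 for $\nu>\rho/2$.** For each residue class of positions modulo $\rho$, store the sum of its tokens modulo $H=\lfloor N^{1/\rho}\rfloor$. All these sums are decoded exactly at all times, except with probability at most $2\rho e^{-H^2/(8T)}$. The error in $S_t$ never exceeds $2T$. Hence $W_w\le CT^4e^{-H^2/(8T)}$, and $H^2/T$ grows as a positive power of $T$.

**Theorem 8.** The sum $S_t$ has the parity of $t$, so $N$ states store it modulo $2N$. The error is zero when $|S_t|<N$ and is always at most $2|S_t|$. With $S^*=\max_t|S_t|$, integrating the Azuma bound gives

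$$\mathbb E[(S^*)^2;\,S^*\ge N]\le2(N^2+2T)e^{-N^2/(2T)}.$$

By (2), $W_1(T,N)\le8\alpha^2R^2T^2(N^2+2T)e^{-N^2/(2T)}$ for every $N$.

# D A Smoothing Inequality for Finite-State Trackers

Use the teacher of Proposition 4 with $k=n\rho$. Until position $k$, the control updates its state from the tokens alone. Group these tokens into $n$ blocks of length $\rho$, and write

$$\bar S_j=S_{j\rho},\qquad Y_j=\bar S_j-\bar S_{j-1},\qquad\mu_j=\mathbb E[\bar S_j\mid Z_{j\rho}],\qquad\mathcal E=\mathbb E(\bar S_n-\mu_n)^2.$$

The $Y_j$ are independent, identically distributed, and centered. Each $\mu_j$ takes at most $N$ values.

**Lemma 9** (Smoothing inequality)**.** *Let $\varphi\in C^2(\mathbb R)$ have $\varphi''\in L_1$, and put $\Phi_j(x)=\mathbb E\varphi(x+\bar S_j)$. Then*

$$\sum_{t=1}^n\int\big|\mathbb E\varphi(\bar S_t-x)-\mathbb E\varphi(\mu_t-x)\big|\,dx\le\frac{\mathcal E}{2}\sum_{j=0}^{n-1}\|\Phi_j''\|_1.\tag{5}$$

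*Proof.* Let $e_j=\mu_{j-1}+Y_j-\mu_j$. Block $j$ is independent of the past, so the conditional mean of $\bar S_j$ given that block and $Z_{(j-1)\rho}$ is $\mu_{j-1}+Y_j$. These data determine $Z_{j\rho}$. The tower property therefore gives $\mathbb E[e_j\mid Z_{j\rho}]=0$. It follows that $\mathbb Ee_j^2=\mathbb E\mu_{j-1}^2+\mathbb EY_j^2-\mathbb E\mu_j^2$, and hence

$$\sum_{j=1}^n\mathbb Ee_j^2=\mathbb E\bar S_n^2-\mathbb E\mu_n^2=\mathcal E.$$

Independence also gives $\mathbb E\Phi_{t-j+1}(\mu_{j-1}-x)=\mathbb E\Phi_{t-j}(\mu_j+e_j-x)$. Telescoping from $\mu_0=0$,

$$\mathbb E\varphi(\bar S_t-x)-\mathbb E\varphi(\mu_t-x)=\sum_{j=1}^t\mathbb E\big[\Phi_{t-j}(\mu_j+e_j-x)-\Phi_{t-j}(\mu_j-x)\big].$$

Expand each summand in $e_j$. The linear term has mean zero, and the remainder is

$$e_j^2\int_0^1(1-u)\,\Phi_{t-j}''(\mu_j+ue_j-x)\,du.$$

Its absolute integral over $x$ is at most $\frac12e_j^2\|\Phi_{t-j}''\|_1$. Taking expectations and summing over $j$ and $t$ proves (5). □

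# E Lower Bounds from Score Arithmetic

Define $\eta_w(Q)=\min_{1/2\le z\le Q}h(z)$, with value $+\infty$ when $Q<1/2$. Then $\eta_w(Q)\ge\varepsilon_w(Q)/4$.

**Proposition 10** (Uniform lower bound)**.** *Let $\rho\le\log^2T$, $N\le T^B$, $n=\lfloor T/(2\rho)\rfloor$, and $Q=16N/\sqrt n$. If $n\,\eta_w(Q)\ge K\log T$, then*

$$W_w(T,N)\ge\frac{c\,T^2n\,\varepsilon_w(Q)}{\log^2T}.$$

*The constants, and the required size of $T$, do not depend on $w$ or $\rho$.*

*Proof.* Write $\varepsilon=\varepsilon_w(Q)$, which is positive under the hypothesis, and $\Omega=\pi Q$. The characteristic function of $Y_1$ is $\psi(\xi)=\prod_i\cos(w_i\xi)$. Since $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$,

$$|\psi(\pi z)|\le e^{-\pi^2h(z)/2},\qquad\text{so}\qquad|\psi(\xi)|\le e^{-\varepsilon\xi^2/2}\quad\text{for }|\xi|\le\Omega.\tag{6}$$

Apply Lemma 9 to the Fejér density

$$\varphi(x)=\frac{1-\cos\Omega x}{\pi\Omega x^2},\qquad\hat\varphi(\xi)=(1-|\xi|/\Omega)_+.$$

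**The left side of (5) is at least $n/2$.** Fix $t>n/2$. For $|z|\le1/2$ we have $h(z)\ge z^2$, because $w_1=1$. Fourier inversion and (6) give

$$\mathbb E\varphi(\bar S_t-x)\le\frac12\int_{-Q}^Q|\psi(\pi z)|^t\,dz\le\frac1{\sqrt{2\pi t}}+Qe^{-2n\eta_w(Q)}\le\frac1{\sqrt n}.$$

Let $E$ be the set of points within $2/Q$ of a value of $\mu_t$. Its measure is at most $4N/Q=\sqrt n/4$. The density $x\mapsto\mathbb E\varphi(\bar S_t-x)$ thus gives $E$ mass at most $1/4$.

The mass of $\varphi$ outside $[-2/Q,2/Q]$ is at most $2/\pi^2<1/4$. The density $x\mapsto\mathbb E\varphi(\mu_t-x)$ therefore gives $E$ mass at least $3/4$. The two densities are at $L_1$ distance at least $1$, and at least $n/2$ values of $t$ qualify.

**The sum on the right is at most $C\log^2T/\varepsilon$.** For $j=0,1$, scaling gives $\|\Phi_j''\|_1\le\|\varphi''\|_1=CQ^2$. This is at most $C\rho/\varepsilon$, because $\varepsilon\le h(Q)/Q^2\le\rho/(4Q^2)$.

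For $j\ge2$, set $\Lambda^2=K\log T/(j\varepsilon)$. Fix a Schwartz function $\chi$ whose transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\chi_\Lambda(x)=\Lambda\chi(\Lambda x)$. Since $\|\Phi_j\|_1=1$,

$$\|(\chi_\Lambda*\Phi_j)''\|_1\le\Lambda^2\|\chi''\|_1\le\frac{C\log T}{j\varepsilon}.$$

The remainder $\Psi_j=(\Phi_j-\chi_\Lambda*\Phi_j)''$ has the Lipschitz transform

$$\hat\Psi_j(\xi)=-\xi^2\big(1-\hat\chi(\xi/\Lambda)\big)\hat\varphi(\xi)\psi(\xi)^j,$$

supported on $\Lambda\le|\xi|\le\Omega$. On this set, (6) gives $|\psi|^{j-1}\le T^{-K/4}$. We also have $|\psi'|\le\rho$, $j\rho\le T$, and $|\xi^2\hat\chi'(\xi/\Lambda)/\Lambda|\le C|\xi|$. Therefore

$$|\hat\Psi_j|+|\hat\Psi_j'|\le C(1+\Omega)^2T^{1-K/4}.$$

Cauchy–Schwarz with weight $1+x^2$ and Plancherel's identity yield

$$\|\Psi_j\|_1\le C\big(\|\hat\Psi_j\|_2+\|\hat\Psi_j'\|_2\big)\le C(1+\Omega)^{5/2}T^{1-K/4}\le T^{-2},$$

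since $\Omega\le16\pi T^B$. Summing over $j<n$ and using $\varepsilon\le\rho\le\log^2T$ proves the claimed bound.

Lemma 9 now gives $\mathcal E\ge cn\varepsilon/\log^2T$. Apply (3) with $m\ge T/2-1$. □

*Proof of the lower bound in Theorem 5.* Take $w_i=2^{1-i}$ with $\rho=\lceil(B+1)\log_2T\rceil$, so that $Q\le2^{\rho-2}$. For each $z\in[1/2,Q]$, some $zw_i$ lies in $(1/4,1/2]$. Hence $\eta_w(Q)\ge1/16$ and $\varepsilon_w(Q)\ge\min\{1,1/(16Q^2)\}$. Since $n\ge cT/\log T$, Proposition 10 applies, and

$$n\,\varepsilon_w(Q)\ge\frac{cn^2}{n+N^2}\ge\frac{cT^2}{(T+N^2)\log^2T}.\qquad\square$$

*Proof of the lower bound in Theorem 6.* Here $\rho$ is fixed, so $n\ge cT$ and $Q\le CN/\sqrt T$. If $n\varepsilon_w(Q)\ge4K\log T$, Proposition 10 applies. Otherwise $T^3\varepsilon_w(Q)/\log^2T=O(T^2)$, and the asserted lower bound is nonpositive for large enough $C$. □

*Proof of Corollary 7.* For $z\ge1/2$, let $p\ge1$ be a nearest integer. Then $\|pw_i\|_{\mathbb Z}\le\|z\|_{\mathbb Z}+\|zw_i\|_{\mathbb Z}$, so $h(z)\ge\frac12\max_{i\ge2}\|pw_i\|_{\mathbb Z}^2$. By (4), as $Q\to\infty$,

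$$\eta_w(Q)\ge Q^{-2/(\rho-1)-o(1)},\qquad\varepsilon_w(Q)\ge Q^{-2\rho/(\rho-1)-o(1)}.$$

Conversely, Dirichlet's theorem (Schmidt, 1980) gives, for $Q\ge1$, an integer $1\le p\le Q$ with $\max_{i\ge2}\|pw_i\|_{\mathbb Z}\le2Q^{-1/(\rho-1)}$. Condition (4) forces $p\ge Q^{1-o(1)}$. Choosing $z=p$ shows that

$$\varepsilon_w(Q)=Q^{-2\rho/(\rho-1)+o(1)}.$$

Let $1/2<\nu<\rho/2$ and take $B=\rho$. The resolutions in Proposition 10 and in the upper bound of Theorem 6 are both $T^{\nu-1/2+o(1)}$. Moreover,

$$n\eta_w(Q)\ge T^{1-(2\nu-1)/(\rho-1)-o(1)},$$

whose exponent is positive. Both bounds apply and give the stated rate.

For $\nu\le1/2$, use monotonicity in $N$ and the zero control. Appendix C treats $\nu>\rho/2$. The variance exponent equals $2$ at $\nu=1-1/(2\rho)$, which locates the threshold. □

# F The Sharp Constant for One Magnitude

We need a test function that detects gaps only slightly wider than the lattice spacing $2$. As with Beurling–Selberg minorants (Vaaler, 1985), it is nonpositive outside a short interval. It also satisfies lattice moment identities of the kind studied by Strang & Fix (1973).

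*Proof of the lower bound in Theorem 8.* By monotonicity, we may assume $N\ge\sqrt T$, at the cost of a constant factor. Put $\zeta=1/\log T$, $m=\lceil\zeta T\rceil$, and $k=n=T-m-1$. Define

$$\varphi_0(x)=\begin{cases}1+|x|/2,&|x|<1,\\ 1-|x|/2,&2<|x|<3,\\ 0,&\text{otherwise.}\end{cases}$$

For $0<y<1$, its nonzero values on $y+2\mathbb Z$ are $1+y/2$ at $y$ and $-y/2$ at $y+2$. These weights have sum $1$ and first moment $0$. By symmetry, the same holds for every noninteger $y$.

Let $\varphi$ be the convolution of $\varphi_0$ with a fixed smooth even probability density, rescaled to have support in $[-\zeta,\zeta]$. Then $\varphi$ is supported in $(-4,4)$ and is nonpositive outside $(-1-\zeta,1+\zeta)$. It satisfies $|\varphi|\le3/2$ and $\|\varphi''\|_1\le C\zeta^{-2}$. For every real $y$,

$$\sum_{l\in\mathbb Z}\varphi(y+2l)=1,\qquad\sum_{l\in\mathbb Z}(y+2l)\varphi(y+2l)=0.\tag{7}$$

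**The right side of (5).** Differentiating (7) twice shows that $\varphi''$ has zero sum and zero first moment on each coset of $2\mathbb Z$. Consequently $v(x)=\sum_{l\ge1}l\,\varphi''(x-2l)$ vanishes for $|x|\ge2$. It satisfies $\|v\|_1\le3\|\varphi''\|_1$ and

$$\varphi''(x)=v(x+2)-2v(x)+v(x-2).$$

Let $p_j$ be the mass function of $S_j$, and let $\nabla$ be the difference operator with step $2$. Unimodality gives $\|\nabla p_j\|_{\ell_1}=2\max p_j\le C/\sqrt{j+1}$. Writing $p_j=p_{\lfloor j/2\rfloor}*p_{\lceil j/2\rceil}$ gives $\|\nabla^2p_j\|_{\ell_1}\le C/(j+1)$. Summation by parts now yields

$$\sum_{j<n}\|\Phi_j''\|_1\le\|v\|_1\sum_{j<n}\|\nabla^2p_j\|_{\ell_1}\le C\zeta^{-3}.$$

**The left side of (5).** Let $L'=(1+2\zeta)N$, $(1-\zeta)n<t\le n$, and $|x|\le L'$. Choose $y_0\in t+2\mathbb Z$ within distance $1$ of $x$. The ratio $p_t(y+2)/p_t(y)=(t-y)/(t+y+2)$ is $1+o(1)$ uniformly for $|y|\le L'+4$. By (7),

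$$\mathbb E\varphi(S_t-x)=(1+o(1))\,p_t(y_0).$$

Stirling's formula gives $p_t(y_0)\ge cT^{-1/2}e^{-y_0^2/(2t)}$, because $y_0^4=o(t^3)$. Also

$$\frac{y_0^2}{2t}\le(1+O(\zeta))\frac{N^2}{2T}\le\frac{N^2}{2T}+C,$$

since $\zeta N^2/T\le B^2$. Thus $\mathbb E\varphi(S_t-x)\ge cT^{-1/2}e^{-N^2/(2T)}$.

The points of $[-L',L']$ at distance at least $1+\zeta$ from every value of $\mu_t$ have measure at least $2L'-2(1+\zeta)N=2\zeta N$. At these points, $\mathbb E\varphi(\mu_t-x)\le0$. Summing over at least $c\zeta T$ values of $t$, the left side of (5) is at least

$$c\zeta^2N\sqrt T\,e^{-N^2/(2T)}\ge c\zeta^2Te^{-N^2/(2T)}.$$

Lemma 9 gives $\mathcal E\ge c\zeta^5Te^{-N^2/(2T)}$. Since $m\ge\zeta T$, (3) yields

$$W_1(T,N)\ge c\zeta^7T^3e^{-N^2/(2T)}.$$

Together with Appendix C, this shows that $W_1(T,N)=T^{3-\gamma/2+o(1)}$ at $N=\lfloor\sqrt{\gamma T\log T}\rfloor$ for each fixed $\gamma>0$. The threshold for variance $T^2$ is $\gamma=2$. □
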